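\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ne}{\mathbb{N}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\lin}[1]{\langle#1\rangle}

\title{\LARGE\bfseries On the generic finiteness of the optimal switching law of stable switched linear systems with homogeneous costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

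\begin{document}

\maketitle

\begin{abstract}
The value function of a stable switched linear system can have kinks on a dense set.
We show that the optimal feedback is nevertheless finite in structure for typical data.
Consider positive costs that are homogeneous of degree two and smooth away from the origin.
For almost every stable system, in any dimension and with any number of modes, and for an open, dense and prevalent set of such costs, the optimal switching law is the image of a semialgebraic law under a bi-Lipschitz homeomorphism.
In particular, its regions have finitely many connected components.
Its topological type survives small perturbations of the data, and value iteration reaches it in finitely many steps.
The same holds for the worst-case switching law.
The proof rests on a transversality theorem: for generic data, each nonzero state has at most $n$ optimal signals, where $n$ is the dimension, and their costs-to-go have linearly independent gradients.
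For exactly quadratic costs, we prove finiteness for almost every planar system whose modes each reduce the cost by more than half.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An optimal control problem for a switched linear system produces two objects.
The \emph{value function} gives the least cost that can be achieved from each state.
The \emph{switching law} divides the state space into the regions where each mode should be applied.
Most algorithms approximate the first object~\cite{zhang2012,ninite2026}, but the second is the one that a controller implements.

Berger~\cite{berger2025} recently constructed a stable system with quadratic cost whose value function is non-differentiable on a dense set.
This rules out exact computation with piecewise smooth templates.
Yet the optimal law in his planar example has only two switching lines.
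Is this an accident of the example?
There is reason to suspect so.
The boundary between modes $i$ and $j$ lies in the zero set of $J^\star(A_ix)-J^\star(A_jx)$, where $J^\star$ is the value function, and both terms may have dense kinks.
In~\cite{berger2025} the modes contract by a factor $0.01$, so that the next step dominates the rest of the future.
Under weaker contraction, the kinks might break the regions into infinitely many pieces.

We prove that this happens only exceptionally.
Our main result (Theorem~\ref{thm:main}) applies to every stable system that satisfies a nonresonance condition, which holds almost everywhere, and to a generic positive cost that is homogeneous of degree two and smooth away from the origin.
It states that a bi-Lipschitz change of coordinates turns the optimal law into a semialgebraic one.
Moreover, the laws of all nearby problems, and of all sufficiently long finite horizons, are the same up to such a change of coordinates.
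There is no restriction on the dimension, the number of modes or the stability margin.
Thus value iteration finds the exact topological type of the optimal law in finite time, whether or not it ever finds the value function.
For rational data we give a test that certifies when this has happened (Proposition~\ref{prop:test}).

Genericity is meant in an infinite-dimensional space of costs.
The theorem therefore covers arbitrarily small perturbations of a quadratic cost, but it does not settle the case of exactly quadratic costs.
For those, the test still applies, and we prove an almost-everywhere result in the plane under an explicit contraction bound (Proposition~\ref{prop:quadratic}).

\subsection*{Related work}

With quadratic cost and a finite horizon, the value function is a minimum of finitely many quadratic forms~\cite{zhang2009}, so the law is semialgebraic.
The resulting bound on its complexity grows with the horizon and says nothing about the limit.
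Irregular infinite-horizon value functions appear in~\cite{berger2025} for switched linear systems, in~\cite{harder2024} for nonlinear systems, and in~\cite{cordiano2026} for piecewise affine problems.
The last paper also gives a sufficient condition for finiteness, which requires an input that steers small states to the origin in one step.
We know of no earlier generic finiteness theorem for infinite-horizon switching laws in arbitrary dimension.
In continuous time, chattering is a robust obstruction to finiteness~\cite{kupka1990,boarotto2019}.

Our switching functions are differences of convex functions on a sphere.
Sard's theorem holds for such functions in two variables~\cite{pavlica2006}, but fails in three~\cite{whitney1935}.
In any dimension, degenerate zeros of a \emph{fixed} difference of convex functions can be removed by adding a generic affine function; see~\cite{ewald1970,pokorny2013}.
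This does not apply here, because a perturbation of the cost also changes which future is optimal, and that response could cancel the perturbation.

We overcome this in three steps.
First, we bound the number of optimal signals at every state.
This step adapts ideas of Ma\~n\'e~\cite{mane1996} and of Bernard and Contreras~\cite{bernard2008} on minimizing measures of generic Lagrangians.
Second, a block-counting argument, of a kind familiar in the entropy theory of piecewise smooth maps~\cite{buzzi1997}, shows that few futures compete near a given state, uniformly over a neighborhood of costs.
Third, this bound is small enough to prove transversality by a volume estimate.

\emph{Notation.}
We write $\Ne=\{0,1,\ldots\}$ and $[m]=\{1,\ldots,m\}$.
The Euclidean norm and its operator norm are $\nrm{\cdot}$, the unit sphere of $\Re^n$ is $S$, and $\lin{x}$ is the line spanned by $x\neq0$.
The standard basis of $\Re^m$ is $e_1,\ldots,e_m$.

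%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}

\subsection{Switched linear systems}

Let $n,m\geq2$.
A tuple $\calA=(A_1,\ldots,A_m)$ of real $n\times n$ matrices defines the system
\[
\xi(t+1)=A_{\sigma(t)}\xi(t),\quad t\in\Ne.
\]
The \emph{signal} $\sigma$ belongs to the compact product space $\Sigma=[m]^\Ne$.
For a word $w=w_0\cdots w_{t-1}$ of length $|w|=t$, put $A_w=A_{w_{t-1}}\cdots A_{w_0}$; the empty word gives the identity.
The first $t$ letters of a signal or word $\sigma$ form the word $\sigma|t$.
A \emph{cylinder} is the set of signals that begin with a given word.

All systems in this paper are \emph{stable}: their joint spectral radius is less than one~\cite{jungers2009}.
Equivalently, there are $C_0\geq1$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:stable}
\nrm{A_w}\leq C_0\rho^{|w|}\quad\text{for all words }w.
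\end{equation}
This holds exactly when all products of some fixed length have norm less than $1/2$.
Hence stability is an open condition, and the constants can be chosen locally uniformly in $\calA$.

\begin{definition}
The system $\calA$ is \emph{nonresonant} if
\begin{itemize}
\item[i)] all $A_i$, and all $A_i\pm A_j$ with $i\neq j$, are invertible;
\item[ii)] for any two distinct words $w,w'$, only finitely many lines $\lin{x}$ satisfy $\lin{A_wx}=\lin{A_{w'}x}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:nonresonant}
Lebesgue-almost every $\calA$ is nonresonant.
\end{lemma}

\begin{proof}
Condition i) fails on a proper algebraic set.
For ii), fix $w\neq w'$.
The lines in question are eigenlines of $\mathrm{adj}(A_w)A_{w'}$.
The discriminant of the characteristic polynomial of this matrix is a polynomial in $\calA$, and it suffices to show that it is not identically zero.
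Take free generators $B_1,\ldots,B_m$ of a Schottky subgroup of $\mathrm{SL}_2(\Re)$, so that every nontrivial element has real eigenvalues $\mu^{\pm1}$ with $|\mu|>1$.
Let $A_i$ be the $(n-1)$-th symmetric power of $B_i$.
Then $A_w^{-1}A_{w'}$ has $n$ distinct eigenvalues $\mu^{n-1},\mu^{n-3},\ldots,\mu^{1-n}$.
\end{proof}

\subsection{Optimal and worst-case switching laws}

Let $\calC$ be the space of functions $c:\Re^n\to\Re$ that are $C^\infty$ away from the origin and satisfy $c(sx)=s^2c(x)$ for all $s\in\Re$.
With the $C^\infty$ topology on $S$, it is a separable Fr\'echet space.
Each $c\in\calC$ has a globally Lipschitz gradient.
The functions $P(x)/\nrm{x}^{2j}$, with $j\in\Ne$ and $P$ a homogeneous polynomial of degree $2j+2$, form a dense subspace $\calP$, which contains the quadratic forms.

The cost-to-go and its truncation at horizon $T\geq1$ are
\[
J_c(x,\sigma)=\sum_{t=0}^\infty c(A_{\sigma|t}x),\quad
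J_{c,T}(x,\sigma)=\sum_{t=0}^Tc(A_{\sigma|t}x).
\]
Controlled switching minimizes $J_c$ over $\sigma$.
Worst-case analysis under arbitrary switching maximizes it, which amounts to minimizing $J_{-c}$.
We treat both problems at once by always minimizing and allowing $c$ to be \emph{definite}, that is, positive on $S$ or negative on $S$.

To compare different horizons, call $F:\Re^n\times\Sigma\to\Re$ a \emph{family} if $F(sx,\sigma)=s^2F(x,\sigma)$ for all $s\in\Re$, and both $F$ and its gradient $\nabla F$ with respect to $x$ are continuous.
Set $\nrm{F}=\max_{S\times\Sigma}\nrm{\nabla F}$.
Euler's identity
\begin{equation}\label{eq:euler}
x^\top\nabla F(x,\sigma)=2F(x,\sigma)
\end{equation}
gives $|F(x,\sigma)|\leq\frac12\nrm{F}\nrm{x}^2$.
We have
\begin{equation}\label{eq:gradient}
\nabla J_c(x,\sigma)=\sum_{t=0}^\infty A_{\sigma|t}^\top\nabla c(A_{\sigma|t}x).
\end{equation}
By~\eqref{eq:stable}, $J_c$ is a family that depends continuously on $(\calA,c)$, and $\nrm{J_c-J_{c,T}}=O(\rho^{2T})$.
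If $\nabla c$ is $L$-Lipschitz, then every $\nabla J_c(\cdot,\sigma)$ is Lipschitz with constant $LC_0^2/(1-\rho^2)$.

For a family $F$, define
\[
F^\star(x)=\min_{\sigma}F(x,\sigma),\quad F_i(x)=\min_{\sigma(0)=i}F(x,\sigma),
\]
and let $\Opt_F(x)$ be the set of signals that attain $F^\star(x)$.
The relation $\sigma\in\Opt_F(x)$ is closed in $(F,x,\sigma)$.
Mode $i$ is \emph{optimal} on the closed cone
\[
R_i=\{x:F_i(x)=F^\star(x)\}.
\]
The tuple $(R_1,\ldots,R_m)$ is the \emph{law} of $F$, and $\bigcup_{i\neq j}(R_i\cap R_j)$ is its \emph{switching set}.
For $F=J_c$, dynamic programming gives $F_i(x)=c(x)+J_c^\star(A_ix)$, and $\sigma$ is optimal at $x$ if and only if $A_{\sigma|t}x\in R_{\sigma(t)}$ for all $t$.

\begin{definition}
Two tuples of cones $(R_i)$ and $(R_i')$ are \emph{equivalent} if there is a bi-Lipschitz bijection $h:\Re^n\to\Re^n$ with $h(sx)=sh(x)$ for all $s\in\Re$ and $h(R_i)=R_i'$ for all $i$.
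A law is \emph{tame} if it is equivalent to a tuple of semialgebraic cones.
\end{definition}

If a law is tame, then $S$ has a finite triangulation in which every $R_i\cap S$ is a subcomplex~\cite[Theorem~9.2.1]{bochnak1998}.
In particular, all Boolean combinations of the sets $R_i\cap S$ have finitely many connected components.
Not every law is tame, even when the value function is smooth on $S$.

\begin{example}\label{ex:wild}
Let $A_1,A_2$ be orthogonal matrices multiplied by a common factor $\rho\in(0,1)$, such that $A_1^{-1}A_2$ has no real eigenvalue.
This includes the planar matrices of~\cite{berger2025}.
It also includes nonresonant pairs, obtained from two unit quaternions that generate a free group and act on $\Re^4$ by left multiplication.

Choose a double cone so narrow that it never contains both $A_1x$ and $A_2x$ for $x\neq0$.
Let $\varphi=\sum_k(-1)^k\varphi_k$, where the nonzero functions $\varphi_k\geq0$ in $\calC$ are supported in this cone, have disjoint supports on $S$, and tend to zero fast enough.
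Then $\varphi$ and $\psi=\min\{\varphi,0\}$ belong to $\calC$.
For $V=\nrm{\cdot}^2+\varphi$ we get
\[
\min_iV(A_ix)=\rho^2\nrm{x}^2+\psi(A_1x)+\psi(A_2x).
\]
So $c(x)=V(x)-\min_iV(A_ix)$ belongs to $\calC$, and it is positive on $S$ if $\varphi$ is small.
Iterating this identity gives $J_c^\star=V$.
The set $R_1\setminus R_2=\{x:\varphi(A_1x)<\varphi(A_2x)\}$ has infinitely many components.
\end{example}

\subsection{Negligible sets of costs}

\begin{definition}
A subset of $\calC$ is \emph{negligible} if it is covered by countably many closed sets $\calZ$, each with the following property.
There is a linear map $\lambda\mapsto\varphi_\lambda$ from some $\Re^N$ to $\calP$ such that $\{\lambda:c+\varphi_\lambda\in\calZ\}$ has Lebesgue measure zero for every $c\in\calC$.
\end{definition}

Each such $\calZ$ has empty interior, so the complement of a negligible set is dense by Baire's theorem.
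The complement is also \emph{prevalent} in the sense of~\cite{hunt1992}, which is the usual analogue of full measure in infinite dimension.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tameness of regular switching laws}

This section gives a sufficient condition for tameness.
Informally, it asks that the costs of tied modes can be changed independently by moving the state.
It does not require the functions $F_i$ to be differentiable.

\begin{definition}
A family $F$ is \emph{regular} if for every $x\in S$ there is $X\in\Re^{n\times m}$ such that
\begin{equation}\label{eq:regular}
\nrm{X^\top\nabla F(x,\sigma)-e_{\sigma(0)}}_1<\tfrac12\quad\forall\,\sigma\in\Opt_F(x).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:regular}
Let $F$ be a regular family.
Near each nonzero point, its switching set is contained in finitely many Lipschitz hypersurfaces.
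Moreover, there are $\epsilon_0,C>0$ such that every family $G$ with $\epsilon\coloneqq\nrm{G-F}\leq\epsilon_0$ is regular, and the laws of $F$ and $G$ are equivalent through a map $h$ with $\nrm{h(x)-x}\leq C\epsilon\nrm{x}$.
\end{theorem}

\begin{proof}
Implied constants depend only on $F$, and we decrease $\epsilon_0$ as needed.

\emph{A global choice of $X$:}
Since $\Opt_F$ has closed graph, a matrix that satisfies~\eqref{eq:regular} at $x$ also does so near $x$.
The condition is convex in $X$, so a partition of unity gives a smooth choice $X(x)$ on $S$.
The matrix $-X(-x)$ is also valid at $x$.
After averaging, we may therefore assume that $X$ is odd, and we extend it by $X(sx)=sX(x)$.
By compactness, there is $\kappa>0$ such that
\begin{equation}\label{eq:frame}
\nrm{X(x)^\top p-e_{\sigma(0)}}_1<\tfrac12
\end{equation}
whenever $x\in S$, $F(x,\sigma)\leq F^\star(x)+3\kappa$ and $\nrm{p-\nabla F(x,\sigma)}\leq\kappa$.
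In particular, $G$ is regular if $\epsilon\leq\kappa$.

Choose $\theta\in(0,1/2)$ and $\epsilon_0$ so small that the following holds for $x\in S$ and $\nrm{y-x}\leq\theta$: every $\sigma$ that attains $G_i(y)$ satisfies $F(x,\sigma)\leq F_i(x)+\kappa$, and $\nrm{\nabla G(y,\sigma)-\nabla F(x,\sigma)}\leq\kappa$ for all $\sigma$.
Suppose that $F_i(x)\leq F^\star(x)+2\kappa$.
On the ball of radius $\theta$ about $x$, the function $G_i$ is then a minimum of functions whose gradients satisfy~\eqref{eq:frame} throughout the ball.
Applying the mean value theorem to each of them and taking minima gives
\begin{equation}\label{eq:increment}
|G_i(y+X(x)v)-G_i(y)-v_i|\leq\tfrac12\nrm{v}_\infty
\end{equation}
whenever $y$ and $y+X(x)v$ lie in the ball.
This also holds for $G=F$.

If $x\in R_i\cap R_j\cap S$ with $i\neq j$, then by~\eqref{eq:increment} the Lipschitz function $F_i-F_j$ increases at rate at least one along $X(x)(e_i-e_j)$ near $x$.
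Its zero set is thus locally a Lipschitz graph, which proves the first claim.

\emph{Construction of $h$:}
Take a Lipschitz function $\chi:\Re_{\geq0}\to[0,1]$ equal to $1$ on $[0,\kappa]$ and to $0$ on $[2\kappa,\infty)$.
For $x\neq0$ and $u\in\Re^m$, put
\begin{align*}
b_i(x)&=\chi\big((F_i(x)-F^\star(x))/\nrm{x}^2\big),\\
E_i(x,u)&=u_i+\big(F_i(x)-G_i(x+X(x)u)\big)/\nrm{x}^2.
\end{align*}
Consider the equations
\begin{equation}\label{eq:fixed}
u_i=b_i(x)E_i(x,u),\quad i\in[m],
\end{equation}
which are invariant under $x\mapsto sx$ for $s\neq0$.
By~\eqref{eq:increment}, the right-hand side is a $\frac12$-contraction on the cube $\nrm{u}_\infty\leq\epsilon$.
It maps this cube into itself because $|E_i(x,0)|\leq\epsilon/2$.
Its fixed point $u(x)$ is Lipschitz on $S$, since the contraction is Lipschitz in $x\in S$.
Define
\[
h(x)=x+X(x)u(x),\quad h(0)=0.
\]
This map is Lipschitz, $h(sx)=sh(x)$, and $\nrm{h(x)-x}=O(\epsilon\nrm{x})$.

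Let $x\in S$.
If $b_i(x)=1$, then~\eqref{eq:fixed} gives $G_i(h(x))=F_i(x)$.
Otherwise $F_i(x)>F^\star(x)+\kappa$, so that $G_i(h(x))=F_i(x)+O(\epsilon)>F^\star(x)$.
Hence the modes optimal for $G$ at $h(x)$ are exactly those optimal for $F$ at $x$.

\emph{Invertibility of $h$:}
Put $D=\nrm{y-x}$ and $\Delta=\nrm{h(y)-h(x)}$.
We show that $D=O(\Delta)$.
By symmetry and scaling, assume that $\nrm{y}\leq\nrm{x}=1$.
If $D\geq\theta/2$, then $\Delta\geq D-O(\epsilon)\geq D/2$.
Otherwise, set
\[
v=u(y)-u(x),\quad z=y+X(x)v,\quad\eta=\Delta+\epsilon D.
\]
Both $y$ and $z$ are within $\theta$ of $x$.
From
\[
h(y)-h(x)=z-x+(X(y)-X(x))u(y)
\]
we get $\nrm{z-x}=O(\eta)$.
Now subtract~\eqref{eq:fixed} at $x$ from~\eqref{eq:fixed} at $y$.
Both $u_i(y)$ and $F_i(y)-G_i(h(y))$ are $O(\epsilon)$, so replacing $b_i(y)$ by $b_i(x)$ and $\nrm{y}$ by $1$ causes an error $O(\epsilon D)$.
Also, $G_i(h(y))-G_i(h(x))=O(\Delta)$ and $F_i(z)-F_i(x)=O(\eta)$.
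Therefore
\[
v_i=b_i(x)\big(v_i+F_i(y)-F_i(z)\big)+O(\eta).
\]
By~\eqref{eq:increment} for $F$, this gives $\nrm{v}_\infty\leq\frac12\nrm{v}_\infty+O(\eta)$.
Hence $D\leq\nrm{z-x}+\nrm{X(x)v}=O(\Delta+\epsilon D)$, and so $D=O(\Delta)$.

Thus $h$ is bi-Lipschitz onto its image.
The image is closed, and it is open by invariance of domain, so it is $\Re^n$.
\end{proof}

\begin{corollary}\label{cor:regular}
Let $\calA$ be stable and $c\in\calC$.
If $J_c$ is regular, then its law is
\begin{itemize}
\item[a)] tame;
\item[b)] equivalent to the law of every pair $(\calA',c')$ sufficiently close to $(\calA,c)$, and these pairs are regular too;
\item[c)] equivalent to the law of $J_{c,T}$ for all large $T$, through a map that moves points of $S$ by $O(\rho^{2T})$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts b) and c) follow from Theorem~\ref{thm:regular} and the remarks after~\eqref{eq:gradient}.
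For a), apply the theorem to $G=J_{c',T}$, with $c'\in\calP$ close to $c$ and $T$ large.
The law of $G$ is defined by comparing finitely many rational functions, so it is semialgebraic.
\end{proof}

A sufficient horizon can be found without knowing $J_c^\star$.

\begin{proposition}\label{prop:test}
There is an algorithm that takes a stable $\calA$ and $c\in\calP$, both with rational coefficients, and halts if and only if $J_c$ is regular.
When it halts, it returns $T$ such that the laws of $J_c$ and $J_{c,T}$ are equivalent.
\end{proposition}

\begin{proof}
Find a length at which all products have norm less than $1/2$.
Using~\eqref{eq:gradient}, compute rational numbers $\epsilon_T\to0$ with $\nrm{J_c-J_{c,T}}\leq\epsilon_T$.
For $T=1,2,\ldots$, test the following statement: for every $x\in S$ there is $X$ such that $\nrm{X^\top p-e_{\sigma(0)}}_1<1/2$ whenever
\[
J_{c,T}(x,\sigma)\leq J_{c,T}^\star(x)+\epsilon_T,\quad
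\nrm{p-\nabla J_{c,T}(x,\sigma)}\leq\epsilon_T.
\]
Only the first $T$ letters of $\sigma$ matter, so this is decidable by quantifier elimination over the reals.

If the test succeeds, all families in the closed ball of radius $\epsilon_T$ about $J_{c,T}$ are regular.
By Theorem~\ref{thm:regular}, the equivalence class of the law is locally constant on this ball, hence constant.
The ball contains $J_c$.
Conversely, if $J_c$ is regular, then~\eqref{eq:frame} shows that the test succeeds once $2\epsilon_T\leq\kappa$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generic tameness of the switching laws}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $n,m\geq2$, and let $\calA$ be stable and nonresonant.
There is a negligible set $\calN\subseteq\calC$ such that the following holds for every definite $c\in\calC\setminus\calN$.
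\begin{itemize}
\item[a)] At every $x\neq0$ there are at most $n$ optimal signals, and their gradients $\nabla J_c(x,\sigma)$ are linearly independent.
\item[b)] The family $J_c$ is regular.
In particular, its law is tame, and all conclusions of Corollary~\ref{cor:regular} hold.
\end{itemize}
\end{theorem}

Example~\ref{ex:wild} shows that an exceptional set is needed.

\begin{corollary}\label{cor:generic}
Fix a stable nonresonant $\calA$.
The positive costs $c\in\calC$ for which both $J_c$ and $J_{-c}$ are regular form an open dense subset of the positive costs, with negligible complement.
The pairs $(\calA,c)$ with this property are open and dense among all pairs with $\calA$ stable and $c\in\calC$ positive.
For these pairs, the optimal and worst-case laws are both tame.
\end{corollary}

\begin{proof}
Exclude $\calN\cup(-\calN)$.
Openness follows from Corollary~\ref{cor:regular}, and density among pairs from Lemma~\ref{lem:nonresonant}.
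\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a stable nonresonant $\calA$.
Call $x\neq0$ \emph{free} if the lines $\lin{A_wx}$, over all words $w$, are pairwise distinct.
The nonzero states that are not free lie on countably many lines.
We treat them first.

\subsubsection{States that are not free}

\begin{lemma}\label{lem:nonfree}
For $c$ outside a negligible set, every nonzero state that is not free has a unique optimal signal.
\end{lemma}

\begin{proof}
Only countably many lines can be reached from these states.
It therefore suffices to fix $x\neq0$ and show that, outside a negligible set, only one mode is optimal at $x$.

For a trajectory $x_t=A_{\sigma|t}x$, define its \emph{occupation measure} on the set of lines as $\sum_t\nrm{x_t}^2\delta_{\lin{x_t}}$.
Regard $\varphi\in\calC$ as a function of lines through its values on $S$.
Its integral against this measure is $J_\varphi(x,\sigma)$.

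Take $\varphi\in\calP$ with rational coefficients and an integer $k\geq1$.
Let $\calZ$ be the set of costs that have two optimal signals $\sigma,\sigma'$ at $x$ with $|J_\varphi(x,\sigma)-J_\varphi(x,\sigma')|\geq1/k$.
This set is closed.
If $c+s\varphi\in\calZ$, then the concave function $s\mapsto J_{c+s\varphi}^\star(x)$ has two distinct supergradients at $s$, which happens for at most countably many $s$.
So the union of these sets $\calZ$ is negligible.
Outside it, all optimal trajectories from $x$ have the same occupation measure.

For such a cost, suppose that two modes $i\neq j$ are optimal at $x$.
Put $y=A_ix$ and $z=A_jx$.
All optimal trajectories from $y$ and from $z$ then have one common occupation measure $\nu$, which gives positive mass to $\lin{z}$.
Take an optimal trajectory $(y_s)$ from $y$.
It must visit $\lin{z}$; let its first visit be $y_t=az$.
The remaining signal is optimal at $az$, hence at $z$, so
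\[
\nu=\sum_{s<t}\nrm{y_s}^2\delta_{\lin{y_s}}+a^2\nu.
\]
Evaluating at $\lin{z}$ gives $a^2=1$, and then $t=0$.
Thus $A_ix=\pm A_jx$, contrary to nonresonance.
\end{proof}

\subsubsection{The number of optimal signals}

A \emph{$k$-configuration} is a tuple $(x,\sigma^1,\ldots,\sigma^k)$ with $x\in S$ free and the signals distinct.
A \emph{box} is a compact set $V\times\Gamma_1\times\cdots\times\Gamma_k$, where $V$ is a closed ball in $S$ and the $\Gamma_a$ are cylinders.
Each configuration has a neighborhood basis of boxes.
If one such box is chosen for each configuration, then countably many of them cover all configurations, since $S\times\Sigma^k$ is second countable.

\begin{lemma}\label{lem:onto}
For every $k$-configuration, the linear map
\[
\calP\to(\Re^n)^k,\quad\varphi\mapsto\big(\nabla J_\varphi(x,\sigma^a)\big)_{a=1}^k
\]
is onto.
\end{lemma}

\begin{proof}
Suppose that $\sum_av_a^\top\nabla J_\varphi(x,\sigma^a)=0$ for all $\varphi\in\calP$, and hence for all $\varphi\in\calC$.
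We show that every $v_a$ is zero.
For a word $w$, let $v_w$ be the sum of the $v_a$ for which $\sigma^a$ begins with $w$.
Put $y_w=A_wx/\nrm{A_wx}$, and decompose
\[
\nrm{A_wx}A_wv_w=\alpha_wy_w+\beta_w,\quad\beta_w\perp y_w.
\]
At most $k$ words of each length contribute, so $\sum_w(|\alpha_w|+\nrm{\beta_w})<\infty$.
By~\eqref{eq:gradient} and Euler's identity,
\begin{equation}\label{eq:annihilate}
\sum_w\big(2\alpha_w\varphi(y_w)+\beta_w^\top\nabla\varphi(y_w)\big)=0.
\end{equation}

Fix $w$.
Let $\chi_r:S\to[0,1]$ be an even smooth function, equal to one near $\pm y_w$, supported within distance $r$ of these points, and with derivative $O(1/r)$.
Apply~\eqref{eq:annihilate} to the cost given on $S$ by
\[
\varphi(y)=\chi_r(y)(\beta_w^\top y)(y_w^\top y).
\]
Its $C^1$ norm on $S$ stays bounded as $r\to0$, and the term of index $w$ equals $\nrm{\beta_w}^2$.
Since $x$ is free, every other term is eventually zero.
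Dominated convergence gives $\beta_w=0$.
This holds for all $w$, so taking $\varphi=\chi_r$ on $S$ now gives $\alpha_w=0$ in the same way.
Hence $v_w=0$ for all $w$.
Finally, $v_w=v_a$ when $w$ is a sufficiently long prefix of $\sigma^a$.
\end{proof}

\begin{lemma}\label{lem:multiplicity}
For $c$ outside a negligible set, every $x\neq0$ has at most $n$ optimal signals.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nonfree}, it remains to consider free states.
Take a configuration $(x,\sigma^0,\ldots,\sigma^n)$.
By Lemma~\ref{lem:onto} and~\eqref{eq:euler}, there are $\varphi_1,\ldots,\varphi_n\in\calP$ with $J_{\varphi_b}(x,\sigma^a)=\delta_{ab}$.
Choose a box $V\times\Gamma_0\times\cdots\times\Gamma_n$ around the configuration such that
\[
|J_{\varphi_b}(y,\sigma)-\delta_{ab}|\leq1/(4n)\quad\text{for }y\in V,\ \sigma\in\Gamma_a.
\]
Let $\calZ$ be the closed set of costs for which some tuple in this box has all its signals optimal at its state.
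It suffices to show that $\calZ$ is negligible.

Fix $c\in\calC$.
For $\lambda\in\Re^n$, put $\varphi_\lambda=\sum_b\lambda_b\varphi_b$ and $\lambda_0=0$, and define $\omega_a$ by
\[
\min_{\sigma\in\Gamma_a}J_{c+\varphi_\lambda}(y,\sigma)=\lambda_a+\omega_a(y,\lambda).
\]
Each $\omega_a$ is $\frac14$-Lipschitz in $\lambda$ for $\nrm{\cdot}_\infty$.
It is also Lipschitz in $y$, uniformly for bounded $\lambda$.
If $c+\varphi_\lambda\in\calZ$, then the $n+1$ minima agree at some $y\in V$, so
\[
\lambda_a=\omega_0(y,\lambda)-\omega_a(y,\lambda),\quad a\in[n].
\]
Any two solutions $(y,\lambda)$ and $(y',\lambda')$ in a fixed bounded set satisfy
\[
\nrm{\lambda-\lambda'}_\infty\leq\tfrac12\nrm{\lambda-\lambda'}_\infty+O(\nrm{y-y'}).
\]
These $\lambda$ therefore form a Lipschitz image of a subset of $S$.
As $S$ has dimension $n-1$, this image is null in $\Re^n$.
\end{proof}

\subsubsection{The number of competing words}

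The next lemma is the central estimate.
It provides one short list of words that serves a whole neighborhood of costs, and this neighborhood does not shrink with the resolution $r$.

\begin{lemma}\label{lem:few}
Suppose that, for $c_0\in\calC$, every nonzero state has at most $n$ optimal signals.
Then there are a closed neighborhood $\calU$ of $c_0$ and constants $K,C$ with the following property.
For all $x\in S$ and $r\in(0,1)$, there is a set $\calW(x,r)$ of at most $Cr^{-1/(2n)}$ words such that
\begin{itemize}
\item[a)] $\nrm{A_wx}\leq Kr$ for every $w\in\calW(x,r)$;
\item[b)] every signal that is optimal for some $c\in\calU$ at some $x'\in S$ with $\nrm{x'-x}\leq r$ begins with a word of $\calW(x,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $F=J_{c_0}$ and $g_i(y)=(F_i(y)-F^\star(y))/\nrm{y}^2$.
Call a word $w$ \emph{$\delta$-admissible} at $y\neq0$ if
\[
g_{w_t}(A_{w|t}y)\leq\delta\quad\text{for all }t<|w|.
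\]
This depends only on $\lin{y}$.
A $0$-admissible word extends to an optimal signal, so there are at most $n$ such words of each length.

Fix an integer $\ell\geq1$ such that
\begin{equation}\label{eq:block}
\frac{\log n}{\ell\log(1/\rho)}<\frac1{2n}.
\end{equation}
There is $\delta>0$ such that at most $n$ words of length $\ell$ are $\delta$-admissible at any $y\neq0$.
Otherwise, letting $\delta\to0$ and using the compactness of $S$, we would find $n+1$ words of length $\ell$ that are $0$-admissible at one point.
Any $\delta$-admissible word can be prolonged by optimal modes and then cut into blocks of length $\ell$.
Hence at most $n^{\lceil t/\ell\rceil}$ words of length $t$ are $\delta$-admissible at a given state.

By uniform continuity, there is $\epsilon\in(0,1)$ with the following property.
If $|c-c_0|\leq\epsilon$ on $S$, if $y\neq0$ and $\nrm{y'-y}\leq\epsilon\nrm{y}$, and if mode $i$ is optimal for $c$ at $y'$, then $g_i(y)\leq\delta$.
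Set
\[
\calU=\{c\in\calC:|c-c_0|\leq\epsilon\text{ on }S\},\quad K=C_0/\epsilon,
\]
and $T=\lceil\log(1/r)/\log(1/\rho)\rceil$.
Let $\calW(x,r)$ consist of the words of length at most $T$ that are $\delta$-admissible at $x$ and satisfy a).
Their number is at most $(T+1)n^{T/\ell+1}$, which is $O(r^{-1/(2n)})$ by~\eqref{eq:block}.

Let $\sigma$ be as in b), and let $\tau$ be the first time at which $\nrm{A_{\sigma|\tau}x}\leq Kr$.
Then $\tau\leq T$ by~\eqref{eq:stable}.
For $t<\tau$,
\[
\nrm{A_{\sigma|t}(x'-x)}\leq C_0r=\epsilon Kr<\epsilon\nrm{A_{\sigma|t}x}.
\]
Since $\sigma(t)$ is optimal for $c$ at $A_{\sigma|t}x'$, we get $g_{\sigma(t)}(A_{\sigma|t}x)\leq\delta$.
Thus $\sigma|\tau\in\calW(x,r)$.
\end{proof}

\subsubsection{Independence of the gradients}

Fix $2\leq k\leq n$ and $M>0$.
For $y\in S$, let $\calD_y$ be the set of affinely dependent tuples $(p_1,\ldots,p_k)\in(\Re^n)^k$ such that $\nrm{p_a}\leq M$ for all $a$ and $y^\top p_1=\cdots=y^\top p_k$.

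\begin{lemma}\label{lem:volume}
The $r$-neighborhood of $\calD_y$ has volume $O(r^n)$ as $r\to0$, uniformly in $y$.
Moreover, $\calD_{y'}$ lies within distance $O(\nrm{y'-y})$ of $\calD_y$.
\end{lemma}

\begin{proof}
The $k-1$ differences $p_a-p_1$ lie in $y^\perp$ and are linearly dependent.
So one of them is a combination of the other $k-2$, with coefficients in $[-1,1]$.
The tuple is determined by $p_1$, these $k-2$ differences and the coefficients, that is, by
\[
n+(k-2)(n-1)+(k-2)=(k-1)n
\]
bounded parameters, on which it depends polynomially.
Hence $\calD_y$ is covered by $O(r^{-(k-1)n})$ balls of radius $r$ in $\Re^{kn}$, which gives the volume bound.
A rotation at distance $\nrm{y'-y}$ from the identity takes $y$ to $y'$, and it takes $\calD_y$ to $\calD_{y'}$.
This gives the uniformity and the last claim.
\end{proof}

\begin{lemma}\label{lem:independent}
For $c$ outside a negligible set, the gradients of the optimal signals at every $x\neq0$ are affinely independent.
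\end{lemma}

\begin{proof}
Discard the negligible sets of Lemmas~\ref{lem:nonfree} and~\ref{lem:multiplicity}.
It remains to consider $k$-configurations with $2\leq k\leq n$.
Since $\calC$ is second countable, the remaining costs are covered by countably many neighborhoods $\calU$ given by Lemma~\ref{lem:few}.
Fix one of them.

\emph{Choice of the perturbation:}
For a $k$-configuration, take a linear right inverse $\lambda\mapsto\varphi_\lambda$, $\lambda\in\Re^{kn}$, of the map in Lemma~\ref{lem:onto}.
By continuity, there is a box $V\times\Gamma_1\times\cdots\times\Gamma_k$ around the configuration such that, for every tuple $(y,\sigma^1,\ldots,\sigma^k)$ in the box and every $c\in\calC$, the affine map
\begin{equation}\label{eq:affine}
\lambda\mapsto\big(\nabla J_{c+\varphi_\lambda}(y,\sigma^a)\big)_{a=1}^k
\end{equation}
has Jacobian determinant at least $1/2$.
Countably many such boxes cover all configurations.
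Fix one of them.

Let $\calZ$ be the set of costs in $\calU$ for which some tuple in the box has all its signals optimal at its state, with affinely dependent gradients.
This set is closed.
Fix $c\in\calC$ and $R>0$.
We must show that
\[
\Lambda=\{\lambda:\nrm{\lambda}\leq R,\ c+\varphi_\lambda\in\calZ\}
\]
is null.
For $\nrm{\lambda}\leq R$, the gradients of the costs $c+\varphi_\lambda$ have a common Lipschitz constant $L$.
Take $M=LC_0^2/(1-\rho^2)$ in Lemma~\ref{lem:volume}.
Implied constants below do not depend on $r$, $\lambda$, the states or the signals.

\emph{Reduction to finitely many tuples:}
Let $r$ be small.
Choose a set $Y\subseteq V$ of $O(r^{1-n})$ points such that every point of $V$ is within $r$ of $Y$.
For each $y\in Y$, $a\in[k]$ and $w\in\calW(y,r)$, select one signal in $\Gamma_a$ that begins with $w$, if there is one.
For each $y$, this gives $O(r^{-k/(2n)})=O(r^{-1/2})$ tuples of selected signals.
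They do not depend on $\lambda$.

Let $\lambda\in\Lambda$, write $J=J_{c+\varphi_\lambda}$, and let $(y',\sigma^1,\ldots,\sigma^k)$ be a tuple that witnesses $c+\varphi_\lambda\in\calZ$.
The values $J(y',\sigma^a)$ are equal, so~\eqref{eq:euler} gives $(\nabla J(y',\sigma^a))_a\in\calD_{y'}$.
Choose $y\in Y$ within $r$ of $y'$.
By Lemma~\ref{lem:few}, each $\sigma^a$ begins with some $w\in\calW(y,r)$.
Let $\hat\sigma^a$ be the corresponding selected signal.
For any signal that begins with $w$, the terms of~\eqref{eq:gradient} at $y$ with $t\geq|w|$ have total norm at most
\[
\sum_{s=0}^\infty C_0\cdot L\cdot C_0\rho^s\nrm{A_wy}\leq\frac{LC_0^2Kr}{1-\rho}.
\]
The earlier terms are the same for $\sigma^a$ and $\hat\sigma^a$.
Since $\nabla J(\cdot,\sigma^a)$ is $M$-Lipschitz, we obtain
\[
\nrm{\nabla J(y',\sigma^a)-\nabla J(y,\hat\sigma^a)}=O(r).
\]
By Lemma~\ref{lem:volume}, $(\nabla J(y,\hat\sigma^a))_a$ lies within $O(r)$ of $\calD_y$.

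\emph{Volume estimate:}
For a fixed $y$ and a fixed tuple of selected signals, the last condition confines $\lambda$ to a set of measure $O(r^n)$, by Lemma~\ref{lem:volume} and the bound on the determinant of~\eqref{eq:affine}.
Summing over all choices, we find that $\Lambda$ has measure
\[
O\big(r^{1-n}\cdot r^{-1/2}\cdot r^n\big)=O(r^{1/2}).
\]
Letting $r\to0$ shows that $\Lambda$ is null.
\end{proof}

We can now prove Theorem~\ref{thm:main}.
Let $c$ be definite and outside the negligible sets above, and let $x\neq0$.
By~\eqref{eq:euler}, the gradients of the optimal signals lie in the hyperplane $\{p:x^\top p=2J_c^\star(x)\}$, which does not contain the origin.
Affinely independent points of such a hyperplane are linearly independent, which proves a).
Consequently, the equations
\[
X^\top\nabla J_c(x,\sigma)=e_{\sigma(0)},\quad\sigma\in\Opt_{J_c}(x),
\]
have a solution $X$.
This proves b).

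\subsection{Differentiability of the value function}

Berger~\cite{berger2025} proposes to look for conditions under which the value function is piecewise differentiable.
For generic data, Theorem~\ref{thm:main} identifies the possible pieces exactly.

\begin{corollary}
Let $\calA$ be stable and nonresonant, and let $c\in\calC\setminus\calN$ be definite.
\begin{itemize}
\item[a)] $J_c^\star$ is differentiable at $x\neq0$ if and only if the optimal signal at $x$ is unique.
\item[b)] $J_c^\star$ is differentiable on a connected open set $U\subseteq\Re^n\setminus\{0\}$ if and only if one signal is optimal throughout $U$.
\end{itemize}
In particular, $J_c^\star$ is non-differentiable on a dense set if and only if no signal is optimal on a nonempty open set.
\end{corollary}

\begin{proof}
At a point of differentiability, every optimal signal has gradient $\nabla J_c^\star(x)$, so Theorem~\ref{thm:main} allows only one.
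Conversely, a minimum of a compact $C^1$ family is differentiable wherever the minimizer is unique~\cite{danskin1967}.
This proves a).
If the optimal signal is unique on $U$, it defines a map $U\to\Sigma$ with closed graph, which is continuous because $\Sigma$ is compact.
As $\Sigma$ is totally disconnected, the map is constant.
The other implication in b) holds because each $J_c(\cdot,\sigma)$ is differentiable.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Quadratic costs in the plane}

Lemma~\ref{lem:onto} uses localized perturbations of the cost, and quadratic forms do not provide these.
In the plane, rescaling the matrices is a substitute when the contraction is strong enough.
The threshold $1/2$ below plays the same role as in transversality arguments for self-affine sets~\cite{solomyak1998}.

\begin{proposition}\label{prop:quadratic}
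Let $n=2$ and $c(x)=x^\top Qx$ with $Q\succ0$.
For Lebesgue-almost every $\calA$ such that $A_i^\top QA_i\prec Q/2$ for all $i$, the switching sets of the optimal and worst-case laws contain only finitely many lines.
In particular, both laws are semialgebraic.
\end{proposition}

\begin{proof}
We may assume that $Q=I$ and that the matrices are invertible.
Fix $i\neq j$.
Replace $A_i$ by $e^{s/2}A_i$, where $s$ ranges over a compact interval on which all modes have squared norm at most some $\theta<1/2$.

Consider a trajectory from $y\neq0$ under a fixed signal.
Its stage costs $a_t$ satisfy $a_{t+1}\leq\theta a_t$ and $0\leq\partial_sa_t\leq ta_t$.
Moreover,
\[
\sum_tta_t=\sum_{k\geq1}\sum_{t\geq k}a_t\leq\gamma\sum_ta_t,\quad\gamma=\frac{\theta}{1-\theta}<1.
\]
Let $V(y,s)$ be the optimal or the worst-case value.
Taking the minimum or maximum over signals shows that $s\mapsto\log V(y,s)$ is nondecreasing and $\gamma$-Lipschitz.

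A tie between modes $i$ and $j$ at $x\in S$ implies
\[
s+\log V(A_ix,s)-\log V(A_jx,s)=0,
\]
where $A_i$ is the matrix before rescaling.
The left-hand side is Lipschitz in $x$ and increases in $s$ at rate at least $1-\gamma$.
Its zero set is therefore the graph $s=g(x)$ of a Lipschitz function on a compact subset of the circle.
By the area formula,
\[
\int\#g^{-1}(s)\,ds\leq2\pi\,\mathrm{Lip}(g).
\]
So for almost every $s$ there are finitely many ties between $i$ and $j$ on $S$.
The systems with infinitely many such ties form a Borel set, and Fubini's theorem, in polar coordinates for $A_i$, shows that it is null.
Finally, the optimal mode is constant on each sector between consecutive switching lines, so the laws are semialgebraic.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

For stable nonresonant systems and generic definite costs in $\calC$, the optimal and worst-case switching laws have finite topological complexity in every dimension, however many kinks the value functions have.
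Their topological type is stable under perturbation and is attained at a finite horizon, which can be certified for rational data.
We have not determined whether generic tameness holds within the class of quadratic costs beyond the planar range of Proposition~\ref{prop:quadratic}.
Systems with algebraic relations between their modes, such as the commuting rotations of~\cite{berger2025}, also lie outside Theorem~\ref{thm:main}, although Theorem~\ref{thm:regular} and Proposition~\ref{prop:test} apply to them.

\begin{thebibliography}{99}

\bibitem{zhang2012}
W.~Zhang, J.~Hu, and A.~Abate, ``Infinite-horizon switched LQR problems in discrete time: A suboptimal algorithm with performance analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{ninite2026}
L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers, ``A path-complete approach for optimal control of switched systems,'' arXiv:2602.04310, 2026.

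\bibitem{berger2025}
G.~O. Berger, ``On the differentiability of the value function of switched linear systems under arbitrary and controlled switching,'' arXiv:2511.20037, 2025.

\bibitem{zhang2009}
W.~Zhang, J.~Hu, and A.~Abate, ``On the value functions of the discrete-time switched LQR problem,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{harder2024}
H.~Harder and S.~Peitz, ``On the continuity and smoothness of the value function in reinforcement learning and optimal control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2024.

\bibitem{cordiano2026}
F.~Cordiano, K.~He, and B.~De~Schutter, ``On the value function of infinite-horizon optimal control of piecewise affine systems,'' arXiv:2608.19530, 2026.

\bibitem{kupka1990}
I.~Kupka, ``The ubiquity of Fuller's phenomenon,'' in \emph{Nonlinear Controllability and Optimal Control}. Dekker, 1990.

\bibitem{boarotto2019}
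F.~Boarotto and M.~Sigalotti, ``Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~36, 2019.

\bibitem{pavlica2006}
D.~Pavlica and L.~Zaj\'{\i}\v{c}ek, ``Morse--Sard theorem for d.c. functions and mappings on $\Re^2$,'' \emph{Indiana Univ. Math. J.}, vol.~55, 2006.

\bibitem{whitney1935}
H.~Whitney, ``A function not constant on a connected set of critical points,'' \emph{Duke Math. J.}, vol.~1, 1935.

\bibitem{ewald1970}
G.~Ewald, D.~G. Larman, and C.~A. Rogers, ``The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space,'' \emph{Mathematika}, vol.~17, 1970.

\bibitem{pokorny2013}
D.~Pokorn\'y and J.~Rataj, ``Normal cycles and curvature measures of sets with d.c. boundary,'' \emph{Adv. Math.}, vol.~248, 2013.

\bibitem{mane1996}
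R.~Ma\~n\'e, ``Generic properties and problems of minimizing measures of Lagrangian systems,'' \emph{Nonlinearity}, vol.~9, 1996.

\bibitem{bernard2008}
P.~Bernard and G.~Contreras, ``A generic property of families of Lagrangian systems,'' \emph{Ann. of Math.}, vol.~167, 2008.

\bibitem{buzzi1997}
J.~Buzzi, ``Intrinsic ergodicity of affine maps in $[0,1]^d$,'' \emph{Monatsh. Math.}, vol.~124, 1997.

\bibitem{jungers2009}
R.~M. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{bochnak1998}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{hunt1992}
B.~R. Hunt, T.~Sauer, and J.~A. Yorke, ``Prevalence: A translation-invariant `almost every' on infinite-dimensional spaces,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, 1992.

\bibitem{danskin1967}
J.~M. Danskin, \emph{The Theory of Max-Min}. Springer, 1967.

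\bibitem{solomyak1998}
B.~Solomyak, ``Measure and dimension for some fractal families,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~124, 1998.

\end{thebibliography}

\end{document}
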